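# Linear and Cubic Covariance Scaling for Sensitivity Estimation in Online Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) can learn the input-output sensitivity of a grid with a Kalman filter whose covariances depend on the length of the last input step. We ask which dependence is right when the data come from a nonlinear map with Lipschitz sensitivity. For isotropic covariances and $n\ge2$ inputs, the accumulated relative prediction error can be bounded linearly in the distance travelled by the input only if, for short steps, the process covariance is linear and the measurement covariance is cubic in the step length. This excludes the quadratic and quartic scaling originally proposed. A linear and cubic filter attains such a bound without excitation, with gain $\sqrt n+1/\sqrt2$, and no estimator has gain below $\sqrt{n-1}$. We then certify two closed loops on the nonlinear map, for smooth strongly convex costs with bounded penalty gradient and slowly varying loads. Under a curvature bound and without input limits, randomly excited OFO reaches an expected error proportional to the excitation, with a step size independent of it. Under box limits, for any curvature and small enough controller gains, an excitation scaled by the filter covariance tracks the optimum, and converges to it exponentially when the problem is constant.

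## I. Introduction

Online Feedback Optimization (OFO) steers the set-points of a grid towards the solution of an AC Optimal Power Flow (AC-OPF) by running a gradient method on measurements [2]. The only model information it needs is the sensitivity of the outputs to the inputs. Picallo, Ortmann, Bolognani and Dörfler [1] learn this sensitivity during operation with a Kalman filter. Since a long input step changes the sensitivity more, and is harder to linearize, they let the process and measurement covariances grow with the step length. Their simulation uses its second and fourth power, respectively. Versions of this filter have since been applied to gas lift [3], recommender systems [4] and wind farms [5].

Unfortunately, the guarantees that we know for such controllers leave a gap. First, the analyses in [1], [4] assume that Gaussian noise drives the sensitivity, and that the input steps are persistently exciting. In a grid, the sensitivity is a function of the operating point, and input limits can remove the excitation. Second, the least-squares controller in [6] accounts for these limits, but its convergence proof assumes an affine grid and unbiased estimates. Finally, the zeroth-order controller in [7] covers nonlinear plants, including dynamic ones, but its admissible step size shrinks with the excitation amplitude.

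Some tools for deterministic data exist in other fields. The quasi-Newton update of Thomas [8] already enlarges a covariance-like matrix in proportion to the step length, and converges locally superlinearly in root finding. Thus the linear scaling itself is not new. Worst-case bounds on the squared errors of Kalman-type filters appear in [9], [10]. Absolute errors can be bounded through convex body chasing, as in [11]. For one output and $n$ inputs, the algorithms of [12], [13] then lose a factor $O(\min\{n,\sqrt{n\log T}\})$ over $T$ steps.

Therefore, we ask how the two covariances have to scale with the step length for the filter to work on the nonlinear grid itself. Our contributions are the following. First, for isotropic covariances and $n\ge2$, we show that only the exponents 1 and 3 bound the accumulated relative prediction error linearly in the distance travelled. Second, with these exponents the filter loses the factor $\sqrt n+1/\sqrt2$, for any horizon and any number of outputs. This is optimal among all estimators up to an additive constant. Third, for smooth strongly convex costs with bounded penalty gradient, slowly varying loads and moderate grid curvature, we show that the retuned controller of [1] is stable without excitation. Without input limits, it approaches the optimum with a step size independent of the excitation. Fourth, for the same costs and loads, we give an excitation that handles box limits and any curvature when the controller gains are small enough.

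Section II recalls the controller and the filter. Section III states the results, and Section IV evaluates them on a small feeder. Section V concludes. The proofs are in the Appendix.

## II. Preliminaries: Grid Model, OFO and Sensitivity Estimation

### A. Grid Model and AC-OPF

The measured output $y_t\in\mathbb R^m$ depends on the input $u_t\in\mathbb R^n$ and on a deterministic, unmeasured disturbance $d_t$ through the power flow map, $y_t=h(u_t,d_t)$. The sensitivity is $H_t=\nabla_uh(u_t,d_t)$. We write $\Delta u_t=u_{t+1}-u_t$, and likewise for other signals. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

Given an input cost $f$, an output penalty $g$ and closed convex sets $\mathcal U_t$, the AC-OPF solution is
$$u_t^*=\arg\min_{u\in\mathcal U_t}f(u)+g(h(u,d_t)).$$
The functions $f$, $g$ and $h(\cdot,d_t)$ are continuously differentiable. We denote the gradient of this objective by $F_t(u)$.

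### B. OFO with Sensitivity Estimation

The controller of [1] uses a step size $\alpha$, an estimate $\hat H_t$ and an excitation $\omega_t$:
$$u_{t+1}=\Pi_{\mathcal U_t}\big[u_t-\alpha\hat F_t+\omega_t\big],\qquad \hat F_t=\nabla f(u_t)+\hat H_t^T\nabla g(y_t),\tag{1}$$
where $\Pi$ is the Euclidean projection. We take the initial, process and measurement covariances of its filter to be isotropic, namely $p_0I$, $q_tI$ and $r_tI$ with $p_0>0$. The covariance of $\operatorname{vec}\hat H_t$ is then $P_t\otimes I$ with $P_0=p_0I$, and the filter reads
$$
\begin{aligned}
\nu_t&=\Delta y_t-\hat H_t\Delta u_t, & S_t&=r_t+\Delta u_t^TP_t\Delta u_t,\\
\hat H_{t+1}&=\hat H_t+\frac{\nu_t\Delta u_t^TP_t}{S_t}, & P_{t+1}&=P_t-\frac{P_t\Delta u_t\Delta u_t^TP_t}{S_t}+q_tI.
\end{aligned}\tag{2}
$$
In [1], $q_t=q(\|\Delta u_t\|)$ and $r_t=r(\|\Delta u_t\|)$ with
$$q(\rho)=\Sigma_{p_1}+\Sigma_{p_2}\rho^2,\qquad r(\rho)=\Sigma_{m_1}+\Sigma_{m_2}\rho^2+\Sigma_{m_3}\rho^4,\tag{3}$$
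where the coefficients are here nonnegative scalars. The simulation in [1] treats load changes as negligible and keeps only $\Sigma_{p_2}$ and $\Sigma_{m_3}$.

## III. Sensitivity Estimation and OFO on the Nonlinear Grid

### A. The Necessary Scaling

Suppose that the disturbance is constant and the sensitivity is $\kappa$-Lipschitz. Even the exact sensitivity then predicts $\Delta y_t$ with an error of up to $\frac\kappa2\|\Delta u_t\|^2$. We ask an estimator to match this accuracy on aggregate, up to a constant factor and an initial cost. An *estimator* is any rule that computes $\hat H_t$ from $\hat H_0$ and $(u_k,y_k)_{k\le t}$.

**Definition 1 (Gain).** An estimator has gain at most $G$ if for all $\kappa>0$ and $\varepsilon_0\ge0$ there is a constant $C$ such that
$$\sum_{t<T}\frac{\|\Delta y_t-\hat H_t\Delta u_t\|}{\|\Delta u_t\|}\le C+G\kappa\sum_{t<T}\|\Delta u_t\|\tag{4}$$
for every map $h:\mathbb R^n\to\mathbb R^m$ with $\|\nabla h(u)-\nabla h(u')\|_F\le\kappa\|u-u'\|$, every finite input sequence with nonzero steps, and every initial estimate with $\|\hat H_0-H_0\|_F\le\varepsilon_0$.

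The exact sensitivity satisfies (4) with $G=\frac12$. We allow all input sequences because the controller does not always choose them. For example, a solar plant at its upper limit follows the irradiation.

**Proposition 1.** *Let $n\ge2$. Consider the filter (2) with $q_t=q(\|\Delta u_t\|)$ and $r_t=r(\|\Delta u_t\|)$, for arbitrary functions $q\ge0$ and $r>0$ on $(0,\infty)$. If its gain is finite, then there are constants $c_-,c_+>0$ such that*
$$c_-\rho\le q(\rho)\le c_+\rho,\qquad c_-\rho^3\le r(\rho)\le c_+\rho^3\tag{5}$$
*for all sufficiently small $\rho$. Conversely, if (5) holds for all $\rho>0$, the gain is finite.*

*Proof:* See Appendix B. ∎

Among power laws, only the exponents $(1,3)$ have finite gain, and no choice of scalar coefficients in (3) does. The exponents $(2,4)$ are natural because they match the squared size of the two modelling errors in one step. However, along a ramp these errors add up coherently. If a ramp is cut into $N$ steps, the sensitivity changes by the same amount for every $N$, while the total quadratic process covariance falls like $1/N$.

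**Remark 1.** Broyden's update $\hat H_{t+1}=\hat H_t+\nu_t\Delta u_t^T/\|\Delta u_t\|^2$ also has infinite gain. Take $h=0$, $\hat H_0=(0,1)$, and $N$ arbitrarily short steps at the angles $\vartheta,2\vartheta,\dots$ with $\vartheta=N^{-1/2}$. The left side of (4) is $\sum_{k<N}\sin\vartheta\cos^k\vartheta$, which is of order $\sqrt N$.

### B. A Filter with Nearly Optimal Gain

To include time-varying loads, we add a parameter $\sigma\in[0,1]$ to the step length and set
$$\ell_t=\|\Delta u_t\|+\sigma,\qquad q_t=\ell_t,\qquad r_t=\sqrt{n/8}\;\ell_t^3.\tag{6}$$
If $\ell_t=0$, the update is skipped.

**Assumption 1.** A closed convex set $\mathcal X$ contains $u_0$ and all $\mathcal U_t$. For some $\kappa>0$, all $u,u'\in\mathcal X$ and all $t$,
$$
\begin{aligned}
\|\nabla_uh(u,d_t)-\nabla_uh(u',d_t)\|_F&\le\kappa\|u-u'\|,\\
\|\nabla_uh(u,d_{t+1})-\nabla_uh(u,d_t)\|_F&\le\kappa\sigma,\\
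\|h(u,d_{t+1})-h(u,d_t)\|&\le\kappa\sigma^2/2.
\end{aligned}
$$

This holds for a smooth power flow map on a compact convex operating region when $\|\Delta d_t\|$ is at most of order $\sigma^2$. For constant loads, any $\sigma$ is admissible, including $\sigma=0$.

**Proposition 2.** *Let $\Gamma=\sqrt n+1/\sqrt2$.*

*(a) Under Assumption 1, for every input sequence in $\mathcal X$ and every $T$, the filter (2), (6) satisfies*
$$\|\hat H_T-H_T\|_F+\sum_{t<T,\ \ell_t>0}\max\Big\{\frac{\|\nu_t\|}{\ell_t},\|\Delta\hat H_t\|_F\Big\}\le W_0+\Gamma\kappa\sum_{t<T}\ell_t,\tag{7}$$
*where $W_0=\frac{\sqrt n}2\big(\kappa p_0+\|\hat H_0-H_0\|_F^2/(\kappa p_0)\big)$. In particular, with $\sigma=0$ its gain is at most $\Gamma$.*

*(b) No estimator has gain below $\sqrt{n-1}$.*

*Proof:* See Appendix A. ∎

The ratio between the two bounds tends to one as $n$ grows. For the 25 inputs simulated in [1], they are $5.71$ and $4.90$. The filter does not use the value of $\kappa$. It avoids the factor $\sqrt{\log T}$ of [12], [13] by using the observed step length as a bound on the drift, which is not available in general convex body chasing.

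Inequality (7) also bounds the total variation of the estimate. This lets us close the loop without excitation.

### C. Convergence with Random Excitation

**Assumption 2.** For all $t$, the gradient $F_t$ is $\eta$-strongly monotone and $L$-Lipschitz continuous on $\mathcal X$, and $\|\nabla g(h(u,d_t))\|\le L_h$ for all $u\in\mathcal X$.

These are the cost assumptions of [1], with the bound on $\nabla g$ required on all of $\mathcal X$. We use no stochastic model of the sensitivity. Below, $C$ denotes constants that may depend on the problem and initial data, but not on $\sigma$ or on time.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with a constant set $\mathcal U_t=\mathcal U\ni u_0$ and $\|F_{t+1}(u)-F_t(u)\|\le L\sigma$ on $\mathcal U$. Fix $0<\alpha<2\eta/L^2$, let $\epsilon=\sqrt{1-2\eta\alpha+L^2\alpha^2}$, and suppose that*
$$(3\Gamma+2)\,\kappa L_h<\frac{1-\epsilon}{\alpha}.\tag{8}$$
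*Then the closed loop (1), (2), (6) has the following properties, with $C$ depending also on $\alpha$.*

*(a) For every sequence $\omega_t$, with $\omega_{-1}=0$, and every $T$,*
$$\|\hat H_T-H_T\|_F+\sum_{t<T}\|\Delta u_t\|\le C\Big(1+\sigma T+\sum_{t<T}\|\omega_t-\omega_{t-1}\|\Big).$$

*(b) Let $\mathcal U=\mathbb R^n$, $\sigma>0$ and $\omega_t=\sigma\zeta_t$, where the $\zeta_t$ are independent samples of a fixed symmetric distribution on the unit ball with nonsingular covariance. Then*
$$\mathbb E\big[\|u_t-u_t^*\|+\|\hat H_t-H_t\|_F\big]\le C\sigma\qquad\text{for all }t\ge C/\sqrt\sigma.$$

*Proof:* See Appendix C. ∎

Both parts hold for every initial input and estimate. By (a), with $\sigma=0$ and no excitation, the input travels a finite distance and the estimate stays bounded. By (b), for constant loads, an arbitrarily weak excitation suffices and the step size need not shrink with it.

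The right side of (8) tends to $\eta$ as $\alpha\to0$, so (8) limits the curvature of the grid. Strong monotonicity is usually verified through a similar condition without the factor $3\Gamma+2$: a $\mu$-strongly convex $f$ and a convex $g$ give $\eta=\mu-\kappa L_h$ whenever this is positive.

**Remark 2.** Part (b) cannot hold for (1) with general input limits, under any tuning. Take constant loads, $\mathcal U=[0,1]$, $u_0=1$, and a wrong estimate with $\hat F_0<-\sigma/\alpha$. The projection then removes every excitation sample, and neither the input nor the estimate ever changes.

### D. Convergence with Covariance-Scaled Excitation

To handle input limits and remove (8), we keep a nominal set-point $x_t$, with $x_0=u_0$, and probe around it in the least known direction. Let $v_t$ be a unit eigenvector for the largest eigenvalue of $P_t$, and let $a_t=\gamma\|P_t\|$. We apply
$$x_{t+1}=\Pi_{\mathcal U_t}\big[x_t-\alpha\hat F_t\big],\qquad u_{t+1}=\Pi_{\mathcal U_t}\big[x_{t+1}\pm a_tv_t\big],\tag{9}$$
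with a sign that maximizes $|v_t^T\Delta u_t|$.

Oveissi and Goel [15] tie the probing amplitude to the largest covariance eigenvalue to identify a fixed linear plant. The convergence argument below is in the spirit of SEGA [16], which uses exact directional derivatives.

**Proposition 4.** *Let Assumptions 1 and 2 hold with $\mathcal X$ bounded, and let every $\mathcal U_t$ be a box with sides of length at least $w>0$. There is $\gamma_0>0$, and for each $\gamma\in(0,\gamma_0]$ there are $\alpha_0,C>0$, all independent of $\sigma$, such that for $0<\alpha\le\alpha_0$ the closed loop (2), (6), (9) satisfies*
$$\|u_t-u_t^*\|+\|\hat H_t-H_t\|_F+a_{t-1}\le C\Big(1-\frac{\alpha\eta}2\Big)^t+\frac C\alpha\Big(\sigma+\sup_{k<t}\|\Delta u_k^*\|\Big)$$
*for all $t\ge1$.*

*Proof:* See Appendix D. ∎

This bound has the form of the tracking bound in [1, Proposition 1]. However, it is deterministic, it holds on the nonlinear map with active limits, and it does not assume persistency of excitation. For a constant problem and $\sigma=0$, the optimization error, the estimation error and the excitation all vanish exponentially.

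## IV. Test Case

We compare the two scalings on a feeder that can be treated by hand. The numbers below are proved bounds, and no simulation is involved.

### A. Setup

- **Grid.** Two generators inject $u_1,u_2\in[0,1.01]$ into separate feeders of a slack bus held at 1 p.u. The first feeder is a line of resistance $R=0.05$. We measure its voltage $y=\phi(u_1)=\frac12(1+\sqrt{1+4Ru_1})$.
- **Sensitivity.** The sensitivity to $u_1$ is at most $0.05$, and the sensitivity to $u_2$ is zero. Moreover, $0.0037\le-\phi''\le0.005=\kappa$.
- **Initialization.** We use $u_0=0$, $p_0=1$ and the exact $\hat H_0=H_0$.
- **Input.** Both injections ramp up. The ramp has $N\ge10$ steps of length $1/N$ with second component $N^{-5/2}$. Each is preceded by a sufficiently short increase of $u_1$ alone, so that the total length is at most $1.01$.

### B. Results

With $q(\rho)=\rho^2$ and $r(\rho)=\rho^4$, inequality (15) in the Appendix shows that the final estimated sensitivity to $u_2$ has magnitude at least $9\cdot10^{-4}\sqrt N$. For $N=10^4$, the filter thus attributes more influence to the second generator, which has none, than the first one really has. The error is unbounded as $N$ grows.

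With (6) and $\sigma=0$, inequality (7) bounds the whole estimation error by $0.015$ for every $N$.

This ramp is a worst-case construction and does not describe typical data. It also shows that Proposition 3(a) fails for the exponents $(2,4)$: with $f=\frac12\|u\|^2$, $g=0$ and $\alpha=1$, the controller (1) reproduces any feasible path given as $\omega_t$.

## V. Conclusion and Outlook

With at least two inputs, an isotropic sensitivity filter has finite gain only if its covariances scale with the first and third power of short steps. With this scaling, a suitably tuned filter is within an additive constant of the best gain of any estimator. Under Assumptions 1 and 2, the same inequality certifies OFO on the nonlinear map: with random excitation for moderate curvature and unconstrained inputs, and with covariance-scaled excitation for box limits and small controller gains.

We do not know whether (8) is necessary, or whether the settling time $\sigma^{-1/2}$ can be improved. It would also be useful to treat non-isotropic covariances and sensor noise, and to test (9) on a large feeder.

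## Appendix: Proofs

We write $s_t=\Delta u_t$, $E_t=\hat H_t-H_t$ and $\|E\|_A^2=\operatorname{tr}(EAE^T)$. The coordinate vectors are $e_1,\dots,e_n$.

### A. Proof of Proposition 2

*Part (a).* Assumption 1 and Taylor's theorem give
$$\|\Delta H_t\|_F\le\kappa\ell_t,\qquad\|\Delta y_t-H_ts_t\|\le\kappa\ell_t^2/2.\tag{10}$$
Let $\ell_t>0$, and first allow any $q_t,r_t>0$. Define
$$V_t=\|E_t\|^2_{P_t^{-1}},\qquad Z_t=\frac{\|\nu_t\|^2}{S_t},\qquad D_t=\frac{\|P_ts_t\|^2}{S_t}+\frac{2r_t}{\ell_t^2}.$$
Put $E^+=\hat H_{t+1}-H_t$ and $P^+=P_{t+1}-q_tI=(P_t^{-1}+s_ts_t^T/r_t)^{-1}$. Completing the square in the least-squares cost gives the standard identity
$$\|E^+\|^2_{(P^+)^{-1}}+Z_t=V_t+\|\Delta y_t-H_ts_t\|^2/r_t.$$
Let $\Lambda_t=E_{t+1}P_{t+1}^{-1}$. Since $E_{t+1}=E^+-\Delta H_t$, we have, with the Frobenius inner product,
$$
\begin{aligned}
V_{t+1}&=\big(2\langle\Lambda_t,E^+\rangle-\|\Lambda_t\|^2_{P^+}\big)-2\langle\Lambda_t,\Delta H_t\rangle-q_t\|\Lambda_t\|_F^2\\
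&\le\|E^+\|^2_{(P^+)^{-1}}+2\kappa\ell_t\|\Lambda_t\|_F-q_t\|\Lambda_t\|_F^2.
\end{aligned}
$$
Combining these relations, and taking the trace in (2), yields
$$
\begin{aligned}
V_{t+1}&\le V_t+\frac{\kappa^2\ell_t^2}{q_t}+\frac{\kappa^2\ell_t^4}{4r_t}-Z_t-q_t\Big(\|\Lambda_t\|_F-\frac{\kappa\ell_t}{q_t}\Big)^2,\\
\operatorname{tr}P_{t+1}&=\operatorname{tr}P_t+nq_t+\frac{2r_t}{\ell_t^2}-D_t.
\end{aligned}\tag{11}
$$
From $\ell_t\|P_ts_t\|\ge S_t-r_t\ge0$ and $(S_t-r_t)^2/S_t\ge S_t-2r_t$ we get $D_t\ge S_t/\ell_t^2$. Together with $D_t\ge\|P_ts_t\|^2/S_t$, this gives
$$\max\{\|\nu_t\|/\ell_t,\|\Delta\hat H_t\|_F\}\le\sqrt{Z_tD_t},\qquad\|P_ts_t\|\le\ell_tD_t.\tag{12}$$

Now use (6), put $c=\kappa/\sqrt n$, and define
$$W_t=\frac{V_t}{2c}+\frac c2\operatorname{tr}P_t,\qquad J_t=\frac{Z_t+\ell_t(\|\Lambda_t\|_F-\kappa)^2}{2c}+\frac c2D_t.$$
With the weights $1/(2c)$ and $c/2$, the positive increments in each line of (11) sum to $\Gamma\kappa\ell_t/2$. Also $\|E_t\|_F^2\le V_t\operatorname{tr}P_t$. Hence
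$$W_{t+1}\le W_t+\Gamma\kappa\ell_t-J_t,\qquad\|E_t\|_F\le W_t,\qquad\sqrt{Z_tD_t}\le J_t.\tag{13}$$
If $\ell_t=0$, nothing changes and we set $J_t=0$. Summing (13) and using (12) proves (7).

We record one more bound for the closed loop. We have $W_{t+1}\le\|P_{t+1}\|\big(\|\Lambda_t\|_F^2/(2c)+nc/2\big)$ and $\|P_{t+1}\|\le\|P_t\|+\ell_t$. Since $\|\Lambda_t\|_F^2\le2\kappa^2+2(\|\Lambda_t\|_F-\kappa)^2$, for $\ell_t>0$ it follows that
$$W_{t+1}\le\Big(1+\frac{\|P_t\|}{\ell_t}\Big)\Big(2J_t+\tfrac32\sqrt n\,\kappa\ell_t\Big).\tag{14}$$

*Part (b).* We adapt the hypercube argument of [14]. Let $n\ge2$, and let $\theta$ have first entry zero and independent uniform entries $\pm1/\sqrt{n-1}$ elsewhere. Take the first output to be $\kappa(e_1^Tu)(\theta^Tu)$ and the others to be zero. The Hessian has spectral norm $\kappa$, so the sensitivity is $\kappa$-Lipschitz.

Start at $u_0=0$ with $\hat H_0=H_0=0$, and apply the steps $Ae_1,e_2,\dots,e_n$ with $A>0$. The step $e_i$ changes the output by $\kappa A\theta_i$, and all earlier data are independent of $\theta_i$. Its expected prediction error is therefore at least $\kappa A/\sqrt{n-1}$. Averaging (4) over $\theta$ gives
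$$\kappa A\sqrt{n-1}\le C+G\kappa(A+n-1).$$
Letting $A\to\infty$ proves the claim. ∎

### B. Proof of Proposition 1

If (5) holds for all $\rho$, apply (11) with $\ell_t=\|s_t\|$. All positive increments are bounded by constant multiples of $\kappa^2\ell_t$ in the first line and of $\ell_t$ in the second. Add the lines with the weights $1/(2\kappa)$ and $\kappa/2$, sum over $t$, and use (12). This proves (4).

For necessity, take the first output to be $\frac12(e_1^Tu)^2$ and the others to be zero, with $u_0=0$ and $\hat H_0=H_0=0$. Let $z$ be the $(1,2)$ entry of the estimate. A finite gain gives a constant $M$ that bounds the left side of (4) on all paths of length at most 4. Then $|z|\le M$ after any path of length at most 3, because a further step $e_2$ has prediction error $|z|$. Throughout, $N=\lfloor1/\rho\rfloor$.

*Step 1: $q(\rho)=O(\rho)$.* Apply $N$ steps $\rho e_1$ and then one step $e_1$. Afterwards $z=0$ and $P$ is diagonal, with $P_{11}\le r(1)+q(1)$ and $\lambda:=P_{22}\ge Nq(\rho)$.

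If $\lambda\ge2$, consider the two unit steps $\pm\sqrt{1-1/\lambda}\,e_1+\lambda^{-1/2}e_2$. Their innovations average to $\frac12(1-1/\lambda)$, so one of them is at least $\frac14$. After that step,
$$M\ge z\ge\frac{\sqrt\lambda}{4(2r(1)+q(1)+1)}.$$
Thus $Nq(\rho)$ is bounded.

*Step 2: $r(\rho)=O(\rho^2q(\rho))$.* Let $\mu=\rho^2q(\rho)/r(\rho)$ and apply $N$ steps $\rho e_1$. The quantities $k_t=\rho^2(P_t)_{11}/r(\rho)$ and $\bar\nu_t=(\nu_t)_1/\rho$ obey
$$k_{t+1}=\frac{k_t}{1+k_t}+\mu,\qquad\bar\nu_{t+1}=\frac{\bar\nu_t}{1+k_t}+\rho,\qquad\bar\nu_0=\frac\rho2.$$
On $[0,\infty)$, the map $k\mapsto k/(1+k)$ is increasing and 1-Lipschitz, and its $j$-th iterate is at most $1/j$. Hence $k_t\le1/j+j\mu$ for $t\ge j$. If $\mu\le j^{-2}$, then for $t\ge2j$,
$$\bar\nu_t\ge\rho\sum_{i<j}(1+2/j)^{-i}\ge j\rho/8,$$
so $M\ge(N-2j)j\rho/8$. If $\mu\to0$ along some sequence $\rho\to0$, we would obtain $M\ge j/8$ for every $j$. Therefore $\mu$ is bounded away from zero for small $\rho$.

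*Step 3: $\rho^3=O(r(\rho))$.* By Steps 1 and 2, $q>0$ near zero, $q(\rho)\to0$ and $r(\rho)/\rho^2\to0$. We derive (15) from these three facts alone, so it also applies to the exponents $(2,4)$. For use in Section IV, we allow any smooth first output $\phi(e_1^Tu)$ with $\phi''\ge\underline\kappa>0$, and take $\hat H_0=H_0$. The case $\phi''\le-\underline\kappa$ follows by a change of sign.

As $\rho'\to0$, the update for the step $\rho'e_1$ converges to an exact measurement of the first sensitivity column, with no process covariance added. The convergence is locally uniform in $(u,\hat H,P)$ wherever $P_{11}>0$. Call the limit a *reset*. For diagonal $P$, a reset makes the first column exact, sets $P_{11}=0$, and changes nothing else.

For small $\rho$, repeat $N$ times a reset followed by the step $ae_1+be_2$, where $b=\sqrt{\rho\,r(\rho)}$ and $a=\sqrt{\rho^2-b^2}$. Let $z_k$ and $\lambda_k$ be the values of $z$ and $P_{22}$ after $k$ repetitions. After a reset, $P(ae_1+be_2)=\lambda_kbe_2$. Hence $P$ stays diagonal, and $P_{11}=q(\rho)>0$ before the next reset.

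The innovation is at least $b(X-z_k)$, where $X=\underline\kappa a^2/(2b)$, and $S=r(\rho)(1+\lambda_k\rho)$. Thus
$$X-z_{k+1}\le\frac{X-z_k}{1+\lambda_k\rho},\qquad\lambda_{k+1}\ge\frac{\lambda_k}{1+\lambda_k\rho}.$$
By induction $\lambda_k\ge p_0/(1+kp_0\rho)$, so $\prod_{k<N}(1+\lambda_k\rho)\ge1+Np_0\rho$. Since $z_0=0$,
$$|z_N|\ge\underline\kappa\,\frac{\rho^2-\rho\,r(\rho)}{2\sqrt{\rho\,r(\rho)}}\cdot\frac{Np_0\rho}{1+Np_0\rho}.\tag{15}$$

For fixed $\rho$ there are finitely many updates, and each is continuous at the states visited. Actual paths with small $\rho'>0$ therefore approach $z_N$ arbitrarily closely, with length at most $1+N\rho'$. For the quadratic output this gives $|z_N|\le M$. As $\rho\to0$, the right side of (15) is asymptotic to a positive multiple of $\sqrt{\rho^3/r(\rho)}$, which proves Step 3.

The three steps give $\rho^3=O(r)$, $r=O(\rho^2q)$ and $q=O(\rho)$. Together they imply (5). ∎

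### C. Proof of Proposition 3

Let $\beta=\alpha L_h$ and $g_t=\nabla g(y_t)$, so that $\hat F_t=F_t(u_t)+E_t^Tg_t$. Let $z_t$ be the argument of the projection in (1). For $t\ge1$, firm nonexpansiveness gives $\|s_t\|^2\le s_t^T(z_t-z_{t-1})$, where
$$
\begin{aligned}
z_t-z_{t-1}={}&\big[s_{t-1}-\alpha(F_t(u_t)-F_t(u_{t-1}))\big]-\alpha(F_t-F_{t-1})(u_{t-1})\\
&-\alpha(E_t-E_{t-1})^Tg_{t-1}-\alpha E_t^T(g_t-g_{t-1})+\omega_t-\omega_{t-1}.
\end{aligned}
$$
The first three terms have norms at most $\epsilon\ell_{t-1}$, $2\sigma$ and $\beta(J_{t-1}+\kappa\ell_{t-1})$. Here we use Assumption 2, $\alpha L<2$, and (10), (12), (13), respectively.

The fourth term may be large, but its inner product with $s_t$ involves the estimation error only along $s_t$. This inner product is at most
$$2\beta\|E_ts_t\|\le2\beta\big(\|\nu_t\|+\kappa\ell_t^2/2\big)\le\beta\ell_t(2J_t+\kappa\ell_t).$$
Define $b_t=\epsilon\ell_{t-1}+\beta(J_{t-1}+\kappa\ell_{t-1})$ and $\xi_t=4\sigma+\|\omega_t-\omega_{t-1}\|$. Since $\|s_t\|^2\ge\ell_t(\ell_t-2\sigma)$, we obtain
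$$\ell_t\le b_t+\beta(2J_t+\kappa\ell_t)+\xi_t,\tag{16}$$
which is also true when $\ell_t=0$.

By (8), the number $\delta=\big(1-\epsilon-(3\Gamma+2)\beta\kappa\big)/(1+\Gamma\kappa)$ is positive. Set $\mathcal L_t=b_t+(3\beta+\delta)W_t$. Bounding $-b_t$ by (16) and $W_{t+1}-W_t$ by (13) gives
$$\mathcal L_{t+1}\le\mathcal L_t-\delta(\ell_t+J_t)+\xi_t.\tag{17}$$

*Part (a).* We have $\ell_0\le\sigma+\alpha\|\hat F_0\|+\|\omega_0\|$ and $J_0+W_1\le W_0+\Gamma\kappa\ell_0$. Thus $\ell_0+\mathcal L_1\le C(1+\|\omega_0\|)$. Summing (17) and using $\delta\|E_T\|_F\le\mathcal L_T$ proves the claim.

*Part (b).* Now $\xi_t\le6\sigma$. Let $\varsigma>0$ be the smallest eigenvalue of the covariance of $\zeta_t$, and let $v_t$ be a unit top eigenvector of $P_t$. Condition on the history $\mathcal F_t$ before $\zeta_t$ is drawn.

The variable $(v_t^T\zeta_t)^2\in[0,1]$ has mean at least $\varsigma$, so it is at least $\varsigma/2$ with probability at least $\varsigma/2$. Since $s_t=-\alpha\hat F_t+\sigma\zeta_t$ and $\zeta_t$ is symmetric, the event $|v_t^Ts_t|\ge\sigma\sqrt{\varsigma/2}$ has probability at least $p=\varsigma/4$. Let $\chi_t$ be its indicator.

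When $\chi_t=1$, (12) and $D_t\le2J_t/c$ give $\|P_t\|/\ell_t\le CJ_t/\sigma$. Since $\ell_t\ge\sigma$, (14) then gives $\mathcal L_{t+1}\le C(\ell_t+J_t)^2/\sigma$. Put $X_t=\sqrt{\mathcal L_t/\sigma}$. By (17), there is a constant $c_1\in(0,1]$ with $X_{t+1}^2+2c_1\chi_tX_{t+1}\le X_t^2+6$. Hence
$$X_{t+1}\le\sqrt{X_t^2+7}-c_1\chi_t.$$
Define $\varrho\in(0,1)$ by $\varrho^2=1-p+pe^{-c_1}$. Because $\sqrt{X^2+7}-X\to0$ as $X\to\infty$,
$$\mathbb E\big[e^{X_{t+1}}\mid\mathcal F_t\big]\le\varrho^2e^{\sqrt{X_t^2+7}}\le\varrho\,e^{X_t}+C.$$
Since $X_1\le C/\sqrt\sigma$, it follows that $\mathbb Ee^{X_t}\le C$ for $t\ge C/\sqrt\sigma$, after enlarging $C$. As $X^2\le e^X$ for $X\ge0$, we get $\mathbb E\mathcal L_t\le C\sigma$ for these $t$.

Finally, $\|u_{t+1}-u_t^*\|\le\epsilon\|u_t-u_t^*\|+\beta W_t+\sigma$. The triangle inequality gives $(1-\epsilon)\|u_t-u_t^*\|\le\ell_t+\beta W_t$. The claim follows from $\delta\ell_t\le\mathcal L_t+6\sigma$ and $\delta W_t\le\mathcal L_t$. ∎

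### D. Proof of Proposition 4

*Step 1: The probe survives the projection.* Suppose that $a_t\le w$, and let $u^\pm$ be the two candidates in (9). In coordinate $i$, the difference $u^+-u^-$ has the sign of $(v_t)_i$ and magnitude at least $\min\{a_t|(v_t)_i|,w\}=a_t|(v_t)_i|$. Hence $v_t^T(u^+-u^-)\ge a_t$, and the chosen sign gives $|v_t^Ts_t|\ge a_t/2>0$. With (12),
$$\|P_t\|/\ell_t\le2/\gamma,\qquad\gamma\|P_t\|^2\le2\ell_tD_t.\tag{18}$$

Let $\bar\ell=1+\operatorname{diam}\mathcal X$, so that $\ell_t\le\bar\ell$. By (11), the trace can increase only if $D_t<2n\ell_t$. In that case (18) gives $\|P_t\|\le2\bar\ell\sqrt{n/\gamma}$. Thus the bound
$$\operatorname{tr}P_t\le B_\gamma:=\max\big\{np_0,\ n\bar\ell(1+2\sqrt{n/\gamma})\big\}$$
passes from $t$ to $t+1$. Choose $\gamma_0$ so that $\gamma B_\gamma\le w$ for all $\gamma\le\gamma_0$. By induction, $a_t\le w$ and (18) hold for all $t$.

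*Step 2: The filter contracts.* From (18) and $D_t\le2J_t/c$ we get $a_t^2\le4\gamma\ell_tJ_t/c$, so $a_t\le\sqrt{\gamma/c}\,(\ell_t+J_t)$. With $a_{-1}=0$, we have $\|u_t-x_t\|\le a_{t-1}$, and therefore
$$\ell_t\le\sigma+\|\Delta x_t\|+a_t+a_{t-1}.$$
Let $K=1+\Gamma\kappa$ and $M_t=W_t+Ka_{t-1}$. Reduce $\gamma_0$ so that $4K\sqrt{\gamma_0/c}\le1$. Then (13) gives
$$
\begin{aligned}
M_{t+1}&\le M_t+K(\sigma+\|\Delta x_t\|)+2Ka_t-(\ell_t+J_t)\\
&\le M_t+K(\sigma+\|\Delta x_t\|)-\tfrac12(\ell_t+J_t).
\end{aligned}
$$
By (14) and (18), $M_{t+1}\le C(\ell_t+J_t)$. Consequently, $M_{t+1}\le\varrho\big(M_t+K\sigma+K\|\Delta x_t\|\big)$ for some $\varrho\in(0,1)$. By convexity of the square,
$$M_{t+1}^2\le\varrho M_t^2+C_1\big(\sigma^2+\|\Delta x_t\|^2\big).\tag{19}$$
The constants $\varrho$ and $C_1$ depend on $\gamma$, but not on $\alpha$ or $\sigma$.

*Step 3: The interconnection.* Write $\hat F_t=F_t(x_t)+\tau_t$. Then $\|\tau_t\|\le La_{t-1}+L_hW_t\le C_2M_t$, with $C_2=L+L_h$. Let $\tilde x_t=x_t-u_t^*$ and $\psi_t=\hat F_t-F_t(u_t^*)$. Since $u_t^*=\Pi_{\mathcal U_t}[u_t^*-\alpha F_t(u_t^*)]$, firm nonexpansiveness gives
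$$
\begin{aligned}
\|x_{t+1}-u_t^*\|^2&\le\|\tilde x_t-\alpha\psi_t\|^2-\|\Delta x_t+\alpha\psi_t\|^2\\
&\le\|\tilde x_t\|^2-2\alpha\psi_t^T\tilde x_t+2\alpha^2\|\psi_t\|^2-\tfrac12\|\Delta x_t\|^2.
\end{aligned}
$$
Assumption 2 gives $\psi_t^T\tilde x_t\ge\frac34\eta\|\tilde x_t\|^2-\|\tau_t\|^2/\eta$ and $\|\psi_t\|^2\le2L^2\|\tilde x_t\|^2+2\|\tau_t\|^2$. For $\alpha\le\eta/(8L^2)$, it follows that
$$\|x_{t+1}-u_t^*\|^2\le(1-\alpha\eta)\|\tilde x_t\|^2-\tfrac12\|\Delta x_t\|^2+\frac{3\alpha C_2^2}{\eta}M_t^2.\tag{20}$$

Choose $\alpha_0\le\eta/(8L^2)$ with $\varrho+6\alpha_0C_1C_2^2/\eta\le1-\alpha_0\eta$, and set $Y_t=\big(\|\tilde x_t\|^2+M_t^2/(2C_1)\big)^{1/2}$. Add (19), divided by $2C_1$, to (20). The terms in $\Delta x_t$ cancel, leaving
$$\|x_{t+1}-u_t^*\|^2+\frac{M_{t+1}^2}{2C_1}\le(1-\alpha\eta)Y_t^2+\frac{\sigma^2}2.$$
Taking square roots and using the triangle inequality,
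$$Y_{t+1}\le(1-\alpha\eta/2)Y_t+\sigma+\|\Delta u_t^*\|.$$
Iterating this inequality proves the proposition, since $\|u_t-u_t^*\|+\|E_t\|_F+a_{t-1}\le\|\tilde x_t\|+2M_t\le CY_t$. ∎
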